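# Two-Sample Testing of Transitive Pairwise Comparisons with Small Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations each compare every pair of $d$ items $k$ times, and we wish to decide whether their matrices of winning probabilities agree. Rastogi, Balakrishnan, Shah and Singh showed that the squared critical radius in normalized Frobenius norm is $\Theta(1/(kd))$ for unrestricted matrices and $k\ge2$. They left a gap of $\sqrt d$ for strongly stochastically transitive (SST) matrices, and the same gap for the Bradley–Terry–Luce and Thurstone models. We show that these gaps close at opposite ends. Under SST the squared radius is $\Theta(1/(kd))$ for all $k\ge\ln^5d$, and within a factor $O(\ln d)$ of this for all $k\ge2$. In the two parametric models it is $\Theta(1/(kd^{3/2}))$ for all $k\ge1$. We also determine the SST radius in $\ell_1$ distance for $1\le k\le d^{1-\delta}$. The proofs build on two ideas from clustering mixtures of product distributions: a one-bit inner-product score, and a tradeoff between the number of features and the sample size.

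## 1 Introduction

We consider a testing problem that comes up in crowdsourcing, peer grading and sports. The same items are compared in pairs by two groups of people, or in two seasons, and we ask whether anything differs. Such data are usually analyzed under a transitivity assumption. Our objective is to find how many comparisons the assumption saves.

**Statistical Model:** A comparison matrix is a matrix $P\in[0,1]^{d\times d}$ with $P_{ij}+P_{ji}=1$. There are two unknown comparison matrices $P$ and $Q$. For $i<j$ and $t\le k$ we observe independent bits $X_{ijt}\sim\mathrm{Ber}(P_{ij})$ and $Y_{ijt}\sim\mathrm{Ber}(Q_{ij})$. We set $X_{jit}=1-X_{ijt}$ and $Y_{jit}=1-Y_{ijt}$. Divergence is measured by
$$\Delta_p(P,Q)=\Big(d^{-2}\sum_{i,j}|P_{ij}-Q_{ij}|^p\Big)^{1/p}.$$
Given a class $\mathcal M$ containing $P$ and $Q$, we test $P=Q$ against $\Delta_p(P,Q)\ge\epsilon$. The *critical radius* $\epsilon_p(\mathcal M)$ is the infimum of those $\epsilon$ for which some test, possibly randomized, has worst-case errors of the two types summing to at most $1/3$.

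A matrix is *SST* if the items can be ordered so that $P_{il}\ge P_{jl}$ for all $l$ whenever $i$ precedes $j$. A *regular parametric model* consists of the matrices $P_{ij}=f(w_i-w_j)$ with $\|w\|_\infty\le w_0$. Here $f$ is fixed, $f(-u)=1-f(u)$, and $0<m_0\le f'\le m_1$ on $[-2w_0,2w_0]$. The Bradley–Terry–Luce (BTL) and Thurstone models are examples.

For SST, BTL and Thurstone matrices, Rastogi et al. (2022, Table 1) proved
$$\frac{c}{kd^{3/2}}\le\epsilon_2^2\le\frac{C}{kd}. \tag{1}$$
Their upper bound needs $k\ge2$, and holds without any assumption on $P$ and $Q$. It was left open whether these models allow a better test. Our main theorem answers this for SST matrices. Throughout, $d$ is sufficiently large.

**Theorem 1.** *For every $k\ge1$,*
$$\epsilon_2^2(\mathrm{SST})\ge\frac{c}{kd}\min\Big\{1,\ \max\Big\{\frac1{\ln d},\Big(\frac{k}{\ln^5d}\Big)^{1/4}\Big\}\Big\}.$$
*In particular, $\epsilon_2^2(\mathrm{SST})=\Theta(1/(kd))$ for all $k\ge\ln^5d$.*

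For parametric models it is the lower bound in (1) that is tight.

**Theorem 2.** *In every regular parametric model, $\epsilon_2^2=O(1/(kd^{3/2}))$ for all $k\ge1$. Hence $\epsilon_2^2=\Theta(1/(kd^{3/2}))$ for the BTL and Thurstone models.*

The hard instances for $k\ge\ln^5d$ differ on a vanishing fraction of their entries when $k\le d^{1-\delta}$. The next theorem shows that this is unavoidable.

**Theorem 3.** *Fix $\delta\in(0,1)$. For $1\le k\le d^{1-\delta}$,*
$$\epsilon_1^2(\mathrm{SST})=\Theta\Big(\frac1{kd\ln d}\Big).$$

**Corollary 4.** *For $1\le p\le2$ and $\ln^5d\le k\le d^{1-\delta}$, we have $\epsilon_p^2(\mathrm{SST})=\Theta\big((\ln d)^{1-2/p}/(kd)\big)$.*

All our tests run in time $O(kd^2)$. Those of Theorems 2 and 3 work with a single comparison per pair, which is impossible for unrestricted matrices (Rastogi et al., 2022).

We do not determine $\epsilon_2^2(\mathrm{SST})$ up to constants for the smallest $k$. For $2\le k<\ln^5d$, a factor of at most $O(\ln d)$ remains. For $k=1$, the value lies between $c/d$ and $C\ln^2d/d$ (Remark 17).

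### 1.1 Related Work

Our starting point is Zhou (2008), who clusters $2N$ individuals from two product distributions on $\{0,1\}^K$ whose means have average squared gap $\gamma$. We take two ideas from that paper.

The first is that products of bits from different individuals can replace two draws from one individual. Our tests are built on this. The second is that two quantities govern the problem. The quantity $K\gamma$ measures how well an individual can be classified from known centers, while $KN\gamma^2$ measures whether the sample can stand in for the centers. Our lower bound places, inside an SST matrix, many mixtures for which the first is large and the second is small.

Estimation of SST matrices was studied by Shah et al. (2017), Chatterjee and Mukherjee (2019), Mao et al. (2020) and Pilliat et al. (2024). Grouping items by their numbers of wins comes from this line of work. Groups of rows that differ on an unknown set of columns appear in the estimation lower bounds of Pilliat et al. (2024). Makur and Singh (2024) test whether one matrix follows the BTL model, and Ghoshdastidar et al. (2020) study two-sample tests for random graphs.

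Several of our tools are standard:

- quadratic statistics with the diagonal removed (Chen and Qin, 2010);
- the truncated second moment method (Ingster and Suslina, 2003);
- priors with matching moments (Lepski et al., 1999; Wu and Yang, 2020);
- deconvolution kernels (Stefanski and Carroll, 1990).

Moment matching alone loses a logarithm here. The main new step removes this loss by randomizing the null matrix so that its informative features cannot be learned.

## 2 Preliminaries and Definitions

Let $D=P-Q$. We write $D_i$ for its $i$th row, $r_i=\sum_jD_{ij}$ for the row sum, and $\|D\|_1$ for the entrywise norm. Let $Z_{ijt}=X_{ijt}-Y_{ijt}$. Constants $c,C$ may change from line to line, and may depend on $\delta,m_0,m_1$ where these appear. All $o(1)$ terms are uniform in $k$, $P$ and $Q$.

**Definition 5.** A *cell* is a set of ordered pairs $(i,j)$, $i\ne j$, that never contains both $(i,j)$ and $(j,i)$. For a family $\mathcal C$ of disjoint cells, let
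$$\mathsf{score}(\mathcal C)=\sum_{\Gamma\in\mathcal C}\Big[\Big(\sum_{e\in\Gamma}\sum_{t\le k}Z_{et}\Big)^2-\sum_{e\in\Gamma}\sum_{t\le k}Z_{et}^2\Big].$$
We also define
$$D_\Gamma=\sum_{e\in\Gamma}D_e,\qquad \Sigma=\sum_{\Gamma\in\mathcal C} D_\Gamma^2,\qquad \Sigma_0=\sum_{\Gamma\in\mathcal C}\sum_{e\in\Gamma}D_e^2 .$$

When $k=1$ and the cells are the rows, the score is the sum of Zhou's inner products $\langle Z_j,Z_{j'}\rangle$ over ordered pairs of distinct items. The following lemma is proved in Appendix A.

**Lemma 6.** *Suppose all cells have size at most $q\le d^2$. The test that rejects when $\mathsf{score}(\mathcal C)>20kd\sqrt q$ has type I error at most $0.01$. For an absolute constant $C_0$, its type II error is at most $0.01$ whenever*
$$k\Sigma\ge\max\{2\Sigma_0,\ C_0d\sqrt q\}.$$

With singleton cells and $k\ge2$, this recovers the upper bound in (1).

## 3 The Approach

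We first move the lower bound to a Gaussian experiment. Call a matrix *bi-monotone* if its rows are totally ordered coordinatewise, and so are its columns. Let $n\le d/2$, and let $\Phi$ be the standard normal distribution function.

A bi-monotone $M\in[0,1]^{n\times n}$ defines a comparison matrix on $n$ row items, $n$ column items and $d-2n$ spare items. Row item $i$ beats column item $j$ with probability $\Phi(M_{ij})$. Spare items always beat the other two kinds. Two items of the same kind are evenly matched. This matrix is SST: list the spare items, then the rows in decreasing order, then the columns in increasing order.

Let $P$ and $Q$ arise in this way from $(S+H)/\sqrt{2k}$ and $(S-H)/\sqrt{2k}$.

**Proposition 7.** *The comparisons can be simulated, without knowledge of $S$ or $H$, from*
$$U=S+W,\qquad V=H+W',$$
*where $W$ and $W'$ have independent standard normal entries.*

*Proof.* A $\mathrm{Ber}(\Phi(u))$ bit records the sign of an $N(u,1)$ variable. The mean of $k$ such variables is sufficient for $u$. The matrices $(U\pm V)/\sqrt{2k}$ have exactly the joint law of these means for the two populations. All remaining comparisons have known laws. ∎

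### 3.1 Key Idea in the Construction

Assume $k\le d$; larger $k$ is simpler and is treated in Section 8. Split the $n=Ls$ rows into $L$ *tiers* of size $s$, and likewise the columns. A row tier $A$ and a column tier $B$, both numbered from $1$ to $L$, form a *block*. Let $J=2\lceil2\ln d\rceil$.

**Definition 8.** Draw the following independently:

- positions $x_i,y_j\sim\mathrm{Bin}(J,1/2)-J/2$ for all rows and columns;
- a switch $G_{AB}\sim\mathrm{Ber}(\phi)$ and a uniform sign $\xi_{AB}$ for each block.

Let $\sigma_i=(-1)^{x_i}$ and $\tau_j=(-1)^{y_j}$. For $i\in A$ and $j\in B$, put
$$S_{ij}=3aJ(A+B)+aG_{AB}(x_i+y_j).$$
Under the null, $H=0$. Under the alternative,
$$H_{ij}=\tfrac a2\,G_{AB}\,\xi_{AB}\,\sigma_i\tau_j .$$

Let $\beta\le1/200$ be a small absolute constant, fixed in Section 6. We set
$$a^2=\frac{\beta}{J\phi^2d},\qquad s=\Big\lfloor\frac d{2L}\Big\rfloor,$$
and choose $\phi$ and $L$ as follows.

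**Case 1: $k<J$.** Take $\phi=1$ and $L=1$.

**Case 2: $J\le k\le d$.** Take $\phi=\max\{1/J,(J/k)^{1/4}\}$ and $L=\lfloor L_0\rfloor$, where
$$L_0=\frac{\sqrt k}{8aJ}=\frac\phi8\sqrt{\frac{kd}{\beta J}}.$$

In Case 2 we have $\sqrt J\le\phi\sqrt k\le\sqrt d/J$. Hence $1.7\sqrt d\le L_0\le d/(8\sqrt\beta J^{3/2})$. Since also $s\le d/L_0$,
$$J\le s\le L,\qquad L\ge\sqrt d,\qquad a^2s^2J\le\frac{64\beta^2J}{\phi^4k}\le64\beta^2. \tag{2}$$
In both cases $d/3\le n\le d/2$ and $8aJL\le\sqrt k$.

Here is the motivation for these choices. The perturbation $H$ is hard to see as long as the parities $\sigma,\tau$ are unknown. Monotonicity forces $S$ to have a slope wherever $H$ is nonzero, and the slope leaks information about the positions.

With the switches known, one step in $x_i$ has squared signal-to-noise ratio about $\phi a^2n$. This is also the order of the squared norm of a row of $H$. With the switches unknown, a tester must average over all columns, and the ratio drops to $\phi^2a^2n$. This extra factor $\phi$ is what hides the parities.

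It remains to keep the switches unknown. A tier is a sample of $N=s$ individuals from a mixture with $K=L$ features, namely the normalized block sums, and $K\gamma\approx\phi a^2nJ$. In Case 2, Zhou's quantity $KN\gamma^2$ is therefore of order $J/(\phi^4k)$. For $\phi=1/J$, it stays bounded once $k\gtrsim J^5$.

Sections 4–6 turn this reasoning into a proof of the following theorem.

**Theorem 9.** *For a suitable $\beta$, the laws of $(U,V)$ under the null and the alternative are within total variation distance $1/4$.*

### 3.2 The Difference of the Two Matrices

**Proposition 10.** *The matrices $(S\pm H)/\sqrt{2k}$ are always bi-monotone, with entries in $[0,1]$. Under the alternative, with probability $1-o(1)$,*
$$\Delta_p^2(P,Q)\ge\frac{c\,\phi^{2/p-2}}{Jkd}\qquad\text{for all }1\le p\le2 .$$

*Proof.* Consider two rows in the same tier. If $x_i=x_{i'}$, they coincide. If $x_i>x_{i'}$, then
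$$S_{ij}-S_{i'j}\ge aG_{AB}\ge|H_{ij}-H_{i'j}|.$$
Apart from the term $3aJ(A+B)$, each entry of $S\pm H$ has absolute value at most $a(J+\frac12)$. So rows in a later tier dominate rows in an earlier one. The same holds for columns, and all entries of $S\pm H$ lie in $[0,8aJL]$.

Since $\Phi'\ge1/5$ on $[0,1]$, we have $|P_{ij}-Q_{ij}|\ge a/(5\sqrt{2k})$ throughout every block with $G_{AB}=1$. With probability $1-o(1)$ there are at least $\phi L^2/2$ such blocks. Thus $\Delta_p\ge ca\phi^{1/p}/\sqrt k$. ∎

## 4 Proof Techniques for Concentration

From now on we subtract the known term $3aJ(A+B)$ from $U$. Given the positions and $U$, the switches are independent. Let $\pi_{AB}$ be the conditional probability that $G_{AB}=1$.

For a row $i\in A$, let $\pi^{(i)}_{AB}$ be the same probability when row $i$ of $U$ is withheld. It does not depend on $x_i$. Define $\pi^{(j)}_{AB}$ for a column $j\in B$ in the same way.

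**Definition 11 (Bad Switch Event).** $\mathcal E_1$ is the event that one of the sums
$$\sum_B\pi_{AB}^2,\qquad\sum_A\pi_{AB}^2,\qquad\sum_B(\pi^{(i)}_{AB})^2,\qquad\sum_A(\pi^{(j)}_{AB})^2$$
exceeds $3\phi^2L$, for some tier, row or column.

**Lemma 12.** $\Pr[\mathcal E_1]\le2d^{-3}$.

*Proof.* In Case 1 every sum equals $1$, so consider Case 2. Each position is sub-Gaussian with variance proxy $J/4$, which gives $\mathbf E\,e^{x_i^2/J}\le\sqrt2$. By Markov's inequality and (2),
$$\Pr\Big[\sum_{i\in A}x_i^2>2sJ\Big]\le(\sqrt2e^{-2})^s\le e^{-J}\le d^{-4}.$$
So with probability at least $1-d^{-3}$, the squared positions sum to at most $2sJ$ in every row and column tier. Fix such positions.

The observed part of a block is $G_{AB}m$ plus standard Gaussian noise, for a known vector $m$. Whether or not a row or column is withheld,
$$\|m\|^2\le8a^2s^2J\le512\beta^2\le\ln2 .$$
Let $\Lambda$ be the likelihood ratio of $G_{AB}=1$ against $G_{AB}=0$. The posterior probability $\pi=\phi\Lambda/(1-\phi+\phi\Lambda)$ is increasing and concave in $\Lambda$. Also $\mathbf E[\Lambda\mid G_{AB}=1]=e^{\|m\|^2}\le2$. By Jensen's inequality,
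$$\mathbf E\,\pi^2=\mathbf E[\pi G_{AB}]=\phi\,\mathbf E[\pi\mid G_{AB}=1]\le2\phi^2 .$$

Different blocks are independent given the positions. By Hoeffding's inequality, each sum exceeds $3\phi^2L$ with probability at most $e^{-2\phi^4L}\le e^{-2\sqrt d/J^4}$. There are at most $2d$ sums. ∎

## 5 Finite Differences

We next show that $U$ carries almost no information about the parities. Averaging against the parity of a binomial variable takes a finite difference of order $J$. Outside $\mathcal E_1$, the likelihood of a position is smooth enough for this difference to be tiny.

**Lemma 13.** *The law of $(U,\sigma,\tau)$ is within total variation distance $1/d$ of the law in which $(\sigma,\tau)$ is uniform and independent of $U$.*

*Proof.* Fix a row $i\in A$. Let $\mathcal F_i$ be generated by all positions other than $x_i$ and all rows of $U$ other than row $i$. Given $\mathcal F_i$, the position $x_i$ keeps its prior law. The switches $G_{AB}$ are independent of it and of each other, with means $\pi^{(i)}_{AB}$. Suppose that
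$$\sum_B(\pi^{(i)}_{AB})^2\le3\phi^2L.$$
This event lies in $\mathcal F_i$, and fails with probability at most $2d^{-3}$.

Let $\Lambda_x$ be the conditional density of row $i$ given $x_i=x$, relative to the standard Gaussian measure $\nu$. For Gaussian densities with means $m$ and $m'$, the integral of their product against $\nu$ is $e^{\langle m,m'\rangle}$. Averaging over two independent copies of the switches gives
$$F(x,x'):=\int\Lambda_x\Lambda_{x'}\,d\nu=\prod_B\Big(1+(\pi^{(i)}_{AB})^2\big(e^{z_B(x,x')}-1\big)\Big),$$
where $z_B(x,x')=a^2\sum_{j\in B}(x+y_j)(x'+y_j)$.

The right side is entire in $(x,x')$. For complex $|x|,|x'|\le3J/2$ we have $|z_B|\le4a^2sJ^2$. In Case 2 this is at most $1$ by (2), so $|e^{z_B}-1|\le2|z_B|$ and
$$|F|\le\exp\big(24\phi^2a^2nJ^2\big)\le e^{12\beta J}.$$
In Case 1, $F=e^{z_1}$ and the same bound holds directly.

For any smooth function $g$, the binomial formula for finite differences gives
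$$\mathbf E[\sigma_ig(x_i)]=\pm2^{-J}\int_{[0,1]^J}g^{(J)}\big(-J/2+u_1+\dots+u_J\big)\,du .$$
Apply this in both arguments of $F$, and use Cauchy's estimate on discs of radius $J$. We obtain
$$\int\big(\mathbf E_{x_i}[\sigma_i\Lambda_{x_i}]\big)^2d\nu\le4^{-J}\Big(\frac{J!}{J^J}\Big)^2e^{12\beta J}\le e^{-J}\le d^{-4}.$$
By Bayes' formula and Cauchy–Schwarz,
$$\mathbf E\,\big|\mathbf E[\sigma_i\mid\mathcal F_i,U]\big|=\mathbf E\int\big|\mathbf E_{x_i}[\sigma_i\Lambda_{x_i}]\big|\,d\nu\le d^{-2}+2d^{-3}\le2d^{-2}.$$
The same argument applies to columns.

Now reveal the $2n$ parities one at a time after $U$. By Jensen's inequality, the last bound persists when we condition only on $U$ and the earlier parities. Each parity can therefore be coupled to a fresh fair coin with failure probability at most $d^{-2}$. Summing over the $2n\le d$ parities proves the lemma. ∎

**Definition 14 (Bad Parity Event).** $\mathcal E_2$ is the event that the realized $(\sigma,\tau)$ has conditional probability greater than $2\cdot4^{-n}$ given $U$.

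Under the independent law of Lemma 13, this event has at most half its true probability. Hence $\Pr[\mathcal E_2]\le2/d$.

## 6 Proof of Theorem 9

Let $\mathcal G$ be the complement of $\mathcal E_1\cup\mathcal E_2$. It is determined by the positions and $U$, and has probability $1-o(1)$. The matrix $U$ has the same law under both hypotheses. Define the truncated likelihood ratio
$$R(U,V)=\mathbf E\big[\mathbf 1_{\mathcal G}\,e^{\langle H,V\rangle-\|H\|_F^2/2}\ \big|\ U\big],$$
where $V$ is held fixed and the hidden variables follow their posterior given $U$.

Write $\mathbf E_0$ for expectation under the null. Then $\mathbf E_0R=\Pr[\mathcal G]$ and
$$\mathbf E_0R^2=\mathbf E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}e^{\langle H,H'\rangle}\big],$$
where primes denote a second, conditionally independent draw from the posterior. Put
$$u_A=\frac1{\sqrt s}\sum_{i\in A}\sigma_i\sigma_i',\qquad v_B=\frac1{\sqrt s}\sum_{j\in B}\tau_j\tau_j',\qquad t_{AB}=\frac{a^2s}4u_Av_B .$$
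Given $U$ and both sets of positions, the mean of $e^{\langle H,H'\rangle}$ over the switches and block signs is
$$\prod_{A,B}\big(1+\pi_{AB}\pi'_{AB}(\cosh t_{AB}-1)\big). \tag{3}$$

On $\mathcal G\cap\mathcal G'$ we bound (3) by $1+\Xi$, where $\Xi\ge0$ depends only on the parities. Excluding $\mathcal E_2$ from both draws then gives
$$\mathbf E_0R^2\le1+4\,\mathbf E_{\rm unif}\,\Xi, \tag{4}$$
where the parities are now independent and uniform. In that case the $u_A$ and $v_B$ are independent normalized Rademacher sums.

**Case 1.** The product (3) equals $\cosh t_{11}$, and we take $\Xi=\cosh t_{11}-1$. Since $a^2s/4\le\beta$,
$$\mathbf E_{\rm unif}\cosh t_{11}\le\mathbf E_{\rm unif}\,e^{\beta^2v_1^2/2}\le(1-\beta^2)^{-1/2}.$$

**Case 2.** By (2), $|t_{AB}|\le a^2s^2\le1$, so $\cosh t_{AB}-1\le t_{AB}^2$. On $\mathcal G\cap\mathcal G'$, Cauchy–Schwarz bounds every row and column sum of $(\pi_{AB}\pi'_{AB})$ by $3\phi^2L$. Moreover,
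$$a^4s^2\phi^2L=\frac{(\phi a^2n)^2}{L}\le\frac{\beta^2}{(J\phi)^2L}\le\frac{\beta^2}L .$$
Using $u_A^2v_B^2\le(u_A^4+v_B^4)/2$, we may take
$$1+\Xi=\exp\Big(\frac{\beta^2}L\Big(\sum_Au_A^4+\sum_Bv_B^4\Big)\Big).$$
Since $u_A^2\le s\le L$ and $u_A$ is sub-Gaussian,
$$\mathbf E_{\rm unif}\,e^{\beta^2u_A^4/L}\le1+\frac{\beta^2}L\,\mathbf E_{\rm unif}\big[u_A^4e^{u_A^2/4}\big]\le1+\frac{C\beta^2}L .$$
The same holds for $v_B$. Thus $\mathbf E_{\rm unif}(1+\Xi)\le e^{2C\beta^2}$.

In both cases (4) gives $\mathbf E_0(R-1)^2\le C\beta^2+o(1)$, with $C$ absolute. The untruncated likelihood ratio exceeds $R$ by a nonnegative quantity of mean $o(1)$. So the total variation distance is at most $C\beta+o(1)$, and we fix $\beta$ to make this at most $1/4$. ∎

## 7 The One-bit Test

We turn to the upper bound in Theorem 3. Let $k\le d^{1-\delta}$, $\eta=\delta/30$ and $\omega=\sqrt{\eta\ln d}$.

Assign each item independently and uniformly to one of three sets $I_0,I_1,I_2$. For $i\in I_1\cup I_2$, define the normalized number of wins against $I_0$ and its mean given the split:
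$$\hat\theta_i=\frac1{\sqrt{kd}}\sum_{l\in I_0}\sum_{t\le k}X_{ilt},\qquad\theta_i=\sqrt{\frac kd}\sum_{l\in I_0}P_{il}.$$
Let $b_i$ be $\hat\theta_i$ rounded down to a multiple of $d^{-2\eta}$.

Group the items of $I_1$ by the value of $b_i$. Cut each group into as few pieces of size at most $\lceil\sqrt{d/k}\rceil$ as possible, and do the same for $I_2$. Let $\mathcal C$ consist of all products of a piece of $I_1$ and a piece of $I_2$. There are at most $9kd^{1+4\eta}$ cells, each of size at most $q=4d/k$.

The cells are independent of the comparisons between $I_1$ and $I_2$, so Lemma 6 applies conditionally. Our test rejects if the test of Lemma 6 rejects for $\mathcal C$ or for the family of rows.

The estimate $\hat\theta_i$ has noise of constant order, whereas we need resolution $1/\omega$. The next lemma, proved in Appendix B, supplies it. Fix a symmetric Schwartz probability density $\rho$ whose Fourier transform is supported in $[-1,1]$. Let $\rho_\omega(z)=\omega\rho(\omega z)$.

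**Lemma 15.** *Fix an SST matrix $P$ and the split. There are functions $\mu_b\in L^1(\mathbb R)$, $b\in\mathbb R$, such that $\|\mu_b\|_1\le Cd^\eta$ and, uniformly in $i\in I_1\cup I_2$,*
$$\big\|\mathbf E\,\mu_{b_i}-\rho_\omega(\cdot-\theta_i)\big\|_1=o(1).$$

**Lemma 16.** *Let $P,Q$ be SST with $\|D\|_1\ge C_1d\sqrt{d/k}/\omega$, for a large enough constant $C_1$. Then the test rejects with probability at least $0.99-o(1)$.*

*Proof.* Note that $\|D\|_1\ge d^{1+\delta/3}$, and that $\Sigma_0\le\|D\|_1$ for every family of cells.

Suppose first that $\|r\|_1\ge\|D\|_1/200$. For the family of rows, $\Sigma=\|r\|_2^2\ge c\|D\|_1^2/d$. Hence $\Sigma\ge2\Sigma_0$ and $k\Sigma\ge cd^2/\ln d$, so Lemma 6 applies with $q=d$. From now on assume $\|r\|_1<\|D\|_1/200$.

*Step 1: the split is representative.* Let $D'$ be the restriction of $D$ to $I_1\times I_2$. Then $\mathbf E\|D'\|_1=\|D\|_1/9$. By the Efron–Stein inequality, the variance is at most $\sum_i\|D_i\|_1^2\le d\|D\|_1$. Thus $\|D'\|_1\ge\|D\|_1/10$ with probability $1-o(1)$.

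Any two rows of $P$ are comparable, so $\sum_{l\in I_0}|P_{il}-P_{i'l}|=\sqrt{d/k}\,|\theta_i-\theta_{i'}|$. A Chernoff bound and a union bound give, with probability at least $1-1/d$,
$$\|P_i-P_{i'}\|_1\le6\sqrt{d/k}\,|\theta_i-\theta_{i'}|+72\ln d\qquad\text{for all }i,i'\in I_1\cup I_2 .$$
Rows of $Q$ are comparable too, so $\|Q_i-Q_{i'}\|_1\le\|P_i-P_{i'}\|_1+|r_i|+|r_{i'}|$. Therefore
$$\|D_i-D_{i'}\|_1\le12\sqrt{d/k}\,|\theta_i-\theta_{i'}|+144\ln d+|r_i|+|r_{i'}|. \tag{5}$$
By skew-symmetry, the same holds for columns. Fix a split with these properties.

*Step 2: a sign pattern on the true scores.* Let $\zeta,\zeta'$ be independent with density $\rho$. Cut the line into intervals of length $\ell=16\,\mathbf E|\zeta|/\omega$, with a uniformly random offset. Let $\bar D$ be obtained by averaging $D'$ over the pairs $(i,j)$ for which $(\theta_i,\theta_j)$ lies in a common grid square.

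Averaging is an $\ell_1$ contraction, so the errors from averaging rows and averaging columns add. By (5), for large $C_1$,
$$\|D'-\bar D\|_1\le d\big(12\ell\sqrt{d/k}+144\ln d\big)+2\|r\|_1\le\frac{\|D\|_1}{40}\le\frac{\|D'\|_1}4 .$$

Let $g:\mathbb R^2\to[-1,1]$ be the sign of $\bar D$ on each grid square, and $0$ on empty squares. With sums running over $I_1\times I_2$,
$$\sum D_{ij}\,g(\theta_i,\theta_j)=\|\bar D\|_1\ge\tfrac34\|D'\|_1 .$$
A shift by $\zeta/\omega$ moves a given point out of its interval with probability at most $1/16$. So we can fix an offset for which
$$\sum D_{ij}\,\mathbf E\,g(\theta_i+\zeta/\omega,\ \theta_j+\zeta'/\omega)\ge\tfrac12\|D'\|_1. \tag{6}$$

*Step 3: transfer to the observed cells.* Define
$$h(b,b')=\iint g(z,z')\mu_b(z)\mu_{b'}(z')\,dz\,dz',\qquad\Psi=\sum D_{ij}\,h(b_i,b_j).$$
Then $|h|\le Cd^{2\eta}$. The $b_i$ are independent, so Lemma 15 and (6) give $\mathbf E\Psi\ge(\frac12-o(1))\|D'\|_1$. By the Efron–Stein inequality,
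$$\operatorname{Var}\Psi\le Cd^{4\eta}\sum_i\|D_i\|_1^2\le Cd^{1+4\eta}\|D\|_1=o(\|D\|_1^2).$$
Hence $\Psi\ge\|D\|_1/30$ with probability $1-o(1)$.

The weight $h(b_i,b_j)$ is constant on each cell of $\mathcal C$. It follows that $\sum_\Gamma|D_\Gamma|\ge cd^{-2\eta}\|D\|_1$. By Cauchy–Schwarz over the cells,
$$k\Sigma\ge\frac{c\|D\|_1^2}{d^{1+8\eta}}\ge c\,d^{\delta/15}\|D\|_1 .$$
This exceeds both $2\Sigma_0$ and $C_0d\sqrt q=2C_0d\sqrt{d/k}$. Lemma 6 completes the proof. ∎

## 8 Putting Things Together

*Proof of Theorem 1.* Let $k\le d$. By Proposition 7 and Theorem 9, every test has total error at least $3/4-o(1)$ at the separation given by Proposition 10. Therefore
$$\epsilon_p^2(\mathrm{SST})\ge\frac{c\,\phi^{2/p-2}}{Jkd}\qquad(1\le p\le2). \tag{7}$$
Substituting $p=2$ and the value of $\phi$ gives the claim.

For $k>d$, take $n=\lfloor d/2\rfloor$, $a^2=\beta/d$ and $S_{ij}=a(i+j)$. Under the alternative, let the $H_{ij}=\pm a/2$ have independent uniform signs. The matrices $(S\pm H)/\sqrt{2k}$ are bi-monotone with entries in $[0,1]$, and $\Delta_2^2\ge c/(kd)$. The likelihood ratio has second moment $\cosh(a^2/4)^{n^2}\le e^{\beta^2}$, so the total variation distance is again below $1/4$.

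The matching upper bound is (1). ∎

*Proof of Theorem 2.* Let $u$ be the difference of the two parameter vectors, shifted to have sum zero. By the mean value theorem, $D_{ij}=c_{ij}(u_i-u_j)$ with $c_{ij}\in[m_0,m_1]$. Hence
$$2\langle r,u\rangle=\sum_{i,j}D_{ij}(u_i-u_j)\ge\max\Big\{\frac{\|D\|_F^2}{m_1},\ 2m_0d\|u\|_2^2\Big\}.$$
Multiplying the two bounds and applying Cauchy–Schwarz gives $\|r\|_2^2\ge\frac{m_0}{2m_1}d\|D\|_F^2$.

Apply Lemma 6 to the family of rows, with $q=d$, $\Sigma=\|r\|_2^2$ and $\Sigma_0=\|D\|_F^2$. Its conditions hold once $d\ge4m_1/m_0$ and $\|D\|_F^2\ge C\sqrt d/k$. The matching lower bound is (1). ∎

*Proof of Theorem 3.* The lower bound is (7) with $p=1$. The test of Section 7 has type I error at most $0.02$, and Lemma 16 bounds its type II error. ∎

*Proof of Corollary 4.* For $k\ge\ln^5d$ we have $\phi=\Theta(1/J)$, so (7) gives the lower bound.

By Hölder's inequality, $\Delta_p\le\Delta_1^{2/p-1}\Delta_2^{2-2/p}$. Suppose $\Delta_p^2$ exceeds a large multiple of $(\ln d)^{1-2/p}/(kd)$. Then either $\Delta_1^2\ge C/(kd\ln d)$ or $\Delta_2^2\ge C/(kd)$. It suffices to run the test of Section 7 together with the singleton test of Lemma 6. ∎

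**Remark 17.** Let $k=1$. The estimator of Shah et al. (2017) satisfies $\mathbf E\|\hat P-P\|_F^2\le Cd\ln^2d$ for every SST matrix $P$. Comparing $\hat P$ with $\hat Q$ gives $\epsilon_2^2(\mathrm{SST})\le C\ln^2d/d$.

For a lower bound, arrange the items in ordered couples, where earlier couples always beat later ones. Within a couple, let both winning probabilities be $1/2$ under the null. Under the alternative, let them be independent and uniform on $\{0,1\}$. The data have the same law in both cases, while $\|D\|_F^2\ge d/4$ with probability $1-o(1)$ under the alternative. Hence $\epsilon_2^2(\mathrm{SST})\ge c/d$.

## Appendix A. Proof of Lemma 6

Within a cell the variables $Z_{et}$ are independent, with means $D_e$ and variances at most $1$. Hence
$$\mathbf E\,\mathsf{score}=k^2\Sigma-k\Sigma_0 .$$

Expand the score in the centered variables. It contains only single variables and products of two distinct variables, and these terms are mutually orthogonal. Each term occurs in at most two cells. In one cell, a product has coefficient $\pm2$ and a single variable has coefficient $\pm2(kD_\Gamma-D_e)$. Therefore
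$$\operatorname{Var}\mathsf{score}\le8\sum_\Gamma\binom{k|\Gamma|}2+8k\sum_\Gamma\sum_{e\in\Gamma}(kD_\Gamma-D_e)^2\le4k^2d^2q+16k^3q\Sigma+16k\Sigma_0 .$$

Under the null $\Sigma=\Sigma_0=0$, and Chebyshev's inequality bounds the type I error by $4/400$.

Under the stated condition, the mean is at least $k^2\Sigma/2\ge C_0kd\sqrt q/2$. The ratio of the variance to the squared mean is at most
$$\frac{16}{C_0^2}+\frac{96q}{k\Sigma}\le\frac{16}{C_0^2}+\frac{96}{C_0}.$$
For large $C_0$, Chebyshev's inequality bounds the type II error by $0.01$. ∎

## Appendix B. Proof of Lemma 15

For $v\in[0,1/4]$, let $\kappa_v$ be the function with Fourier transform $\hat\rho(t/\omega)e^{vt^2/2}$. Then
$$\kappa_v*N(0,v)=\rho_\omega,\qquad\partial_v\kappa_v=-\tfrac12\kappa_v'' .$$
The transform vanishes outside $[-\omega,\omega]$. By the inequality $\|f\|_1\le C(\|\hat f\|_2+\|(\hat f)'\|_2)$, the function $\kappa_v$ and its first three derivatives have $L^1$ norm at most $Ce^{\omega^2}=Cd^\eta$.

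The variance of $\hat\theta_i$ is $v_i=d^{-1}\sum_{l\in I_0}P_{il}(1-P_{il})$. Since the rows of $P$ are comparable,
$$|v_i-v_{i'}|\le|\theta_i-\theta_{i'}|/\sqrt{kd}.$$
So there is a $(kd)^{-1/2}$-Lipschitz function $v:\mathbb R\to[0,1/4]$ with $v(\theta_i)=v_i$ for all $i\in I_1\cup I_2$. Define $\mu_b=\kappa_{v(b)}(\cdot-b)$.

We make three replacements in $\mathbf E\,\mu_{b_i}$, and bound the cost of each in $L^1$.

1. Replacing $v(b_i)$ by $v_i$ costs at most $Cd^\eta\,\mathbf E|b_i-\theta_i|/\sqrt{kd}=O(d^{\eta-1/2})$.
2. Replacing the shift $b_i$ by $\hat\theta_i$ costs at most $Cd^\eta\cdot d^{-2\eta}$.
3. The error $\hat\theta_i-\theta_i$ is a sum of at most $kd$ independent centered terms, each bounded by $(kd)^{-1/2}$. Replace them one at a time by Gaussians of the same variance. By Taylor's formula, each replacement costs at most $C\|\kappa_{v_i}'''\|_1(kd)^{-3/2}$. The total is $O(d^{\eta-1/2})$.

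The resulting function is $(\kappa_{v_i}*N(0,v_i))(\cdot-\theta_i)=\rho_\omega(\cdot-\theta_i)$, and the total cost is $o(1)$. ∎
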